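\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\eu}{\mathbf{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{An $n$-layer Network with a Matrix Exponential\\ Activation Function Solves $n$ Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each layer added to a network brings new parameters, and one would like to know whether all of them can be used to fit data. We answer this question for networks with a matrix exponential activation function,
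$$
f(X)=W_L\exp(W_{L-1}\cdots\exp(W_1X)),\qquad X,W_1,\dots,W_L\in\C^{d\times d}.
$$
Gai and Zhang showed that three layers can fit two pairs of matrices. We prove that, for every $n$ and $d$ and for almost all data, the least depth at which the equations
$$
Y_i=f(X_i),\qquad i=1,\dots,n,
$$
have a solution is exactly $L=n$. At this depth there are as many parameters as scalar equations. We also prove that $n+3$ layers fit all distinct inputs to all invertible labels, and that $n+1$ layers suffice under an explicit condition on the inputs, which for $n=2$ says that $X_1-X_2$ is invertible.
\end{abstract}

\section{Introduction}
Depth is central to the practical success of neural networks, but there are few models in which its benefit can be measured exactly. Separation theorems \citep{eldan,telgarsky} exhibit particular functions that are cheap for deep networks and expensive for shallow ones. They do not say how much one more layer helps on typical data.

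Memory capacity addresses this point by counting the data pairs that a network can fit. The number of parameters gives an upper bound for smooth activations. For element-wise activations, lower bounds of about this order are known in several settings \citep{yun,vershynin,mt}. For example, \citet{madden} determines the necessary number of neurons up to an asymptotic factor of two. Exact interpolation has also been studied for controlled differential equations \citep{cuchiero} and residual attention networks \citep{marcotte}. These results do not cover activations that are matrix functions, such as the exponential layer of \citet{fischbacher}.

The closest work is that of \citet{gai}. For invertible $X_1,X_2,Y_1,Y_2$ with $X_1-X_2$ invertible, they give closed formulas for a three-layer matrix exponential network with $f(X_1)=Y_1$ and $f(X_2)=Y_2$. They leave deeper networks open. On the basis of experiments with element-wise activations, they also suggest that a network may solve as many equations as it has parameters. Their theorem uses $3d^2$ parameters for $2d^2$ equations, and we know of no result for this architecture with more than two pairs.

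In this paper, we prove that the matrix exponential network attains the parameter count at every depth. For almost all data, two layers fit two pairs, three layers fit three pairs, and $n$ layers fit $n$ pairs. Three further layers cover every data set that can be fitted at any depth, including those with singular inputs. Unlike the weights of \citet{gai}, ours are not given by finite formulas. They are exact solutions obtained by perturbing explicit limiting ones.

Our proofs use several earlier ideas. The first-layer weight of \citet{gai}, a multiple of $(X_1-X_2)^{-1}$, is our basic building block. Passing from a full-rank Jacobian to all labels by rescaling follows \citet{mt}. They double the width for this purpose, whereas we use the periodicity of $\exp$. Solving exponential equations near large periods is the method of \citet{bm}; see also \citet{akm}. Their theorem requires the arguments of the exponentials to vary independently, which fails here because the eigenvalues of the matrices $W_1X_i$ are tied by $\det(W_1X_i)=\det W_1\det X_i$. We work instead with graded matrices, whose eigensystems were studied by \citet{sz} and \citet{stewart}.

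\section{Preliminary}\label{sec:pre}
Matrices are complex and $d\times d$ unless stated otherwise. The words ``null'' and ``almost all'' refer to Lebesgue measure. We write $\eu_{jl}$ for the matrix units, $\diag(B)$ for the diagonal part of $B$, $B_-$ for its strictly lower triangular part, and $\ad_MV=[M,V]=MV-VM$. A matrix is \emph{nonresonant} if no two of its eigenvalues differ by a nonzero integer multiple of $2\pi\ii$. The next four propositions are standard.

\begin{prop}[\citealp{higham}]\label{p:exp}
For $c\in\C$ we have $\exp(M+cI)=e^c\exp(M)$. The derivative of $\exp$ at $M$ is
$$
\exp'_M(V)=\big(\chi(\ad_M)V\big)e^M,\qquad \chi(x)=(e^x-1)/x,
$$
and it is invertible if and only if $M$ is nonresonant. Every invertible matrix has a nonresonant logarithm.
\end{prop}

\begin{prop}[\citealp{kato}, Chapter II]\label{p:pert}
Let $T$ be diagonal with distinct diagonal entries. For $B$ in a bounded set and $t\in\C$ large, $tT+B=P\Lambda P^{-1}$, where $\Lambda$ is diagonal, $P$ and $\Lambda$ are holomorphic in $B$, and uniformly
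$$
P=I+O(1/|t|),\qquad \Lambda=tT+\diag(B)+O(1/|t|).
$$
\end{prop}

\begin{prop}[\citealp{gr}]\label{p:null}
If a holomorphic function on a connected open subset of $\C^N$ is not identically zero, then its zero set is null and has connected complement. Consequently, if a holomorphic map from such a set to $\C^N$ has an invertible derivative somewhere, then preimages of null sets are null.
\end{prop}

\begin{prop}\label{p:zero}
Let $\Psi$ be a holomorphic map from an open subset of $\C^N$ to $\C^N$ with an isolated zero $z^*$. If continuous maps $\Psi_m$ converge to $\Psi$ uniformly on a neighbourhood of $z^*$, then $\Psi_m$ has a zero in that neighbourhood for all large $m$.
\end{prop}

Proposition \ref{p:zero} holds because $\Psi$ has positive degree on a small ball around $z^*$ \citep[Appendix B]{milnor}, and the degree is stable under uniformly small perturbations.

A matrix $F$ with nonzero leading principal minors has a unique factorization $F=\sL(F)\sD(F)\sU(F)$ into a unit lower triangular, a diagonal and a unit upper triangular factor. The factors are holomorphic in $F$. They govern the eigensystem of $DF$ when the diagonal entries of $D$ decrease quickly \citep[compare][]{stewart}. We prove the version that we need.

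\begin{lemma}\label{l:graded}
Let $F_0$ have nonzero leading principal minors. Near $(F_0,0)\in\C^{d\times d}\times\C^{d-1}$ there are holomorphic invertible matrices $\cR(F,\epsilon)$ and $\cD(F,\epsilon)$, with $\cD$ diagonal, $\cR(F,0)=\sU(F)$ and $\cD(F,0)=\sD(F)$, such that
\begin{equation}\label{e:graded}
DF=\cR^{-1}D\cD\,\cR
\end{equation}
for every invertible $D=\diag(D_1,\dots,D_d)$ with $D_{j+1}/D_j=\epsilon_j$.
\end{lemma}

\begin{proof}
Put $\cR=I+N_++DN_-D^{-1}$, with unknown strictly upper triangular $N_+$ and strictly lower triangular $N_-$. The equation $\cR DF=D\cD\cR$ becomes
$$
(I+D^{-1}N_+D+N_-)F=\cD\,(I+N_++DN_-D^{-1}).
$$
The entries of $D^{-1}N_+D$ and $DN_-D^{-1}$ are those of $N_\pm$ multiplied by nonconstant monomials in $\epsilon$. So the equation is polynomial in $\epsilon$. At $\epsilon=0$ it reads $(I+N_-)F=\cD(I+N_+)$, and the factorization of $F$ solves it. A vector $(\dot N_-,\dot\cD,\dot N_+)$ in the kernel of the linearization satisfies
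$$
\dot N_-\sL=(\dot\cD\,\sU+\sD\dot N_+)(\sD\sU)^{-1}.
$$
The left side is strictly lower triangular and the right side is upper triangular. Both therefore vanish, and the vector is zero. The implicit function theorem gives the claim.
\end{proof}

Reversing the order of the basis and taking $F_0=I$ gives a second version. If $F$ is near $I$ and the ratios $\epsilon_j=D_j/D_{j+1}$ are small, then (\ref{e:graded}) holds with
\begin{equation}\label{e:reverse}
\cR=I+F_-+O(\|F-I\|^2+\|\epsilon\|),\qquad \cD=I+O(\|F-I\|+\|\epsilon\|).
\end{equation}

\section{Main result}
Given $n\ge2$ pairs $(X_i,Y_i)$, we look for weights $W_1,\dots,W_L$ such that
\begin{equation}\label{e:sys}
W_L\exp(W_{L-1}\cdots\exp(W_1X_i))=Y_i,\qquad i=1,\dots,n.
\end{equation}
There are $Ld^2$ unknowns and $nd^2$ equations, so the best we can hope for is that each layer takes care of one pair.

The starting point is an observation of \citet{gai}. If $Z-Z'$ is invertible and $W^0=t(Z-Z')^{-1}$, then $W^0Z=W^0Z'+tI$. Hence the map $W\mapsto\exp(WZ)-e^t\exp(WZ')$ vanishes at $W^0$. We also need its derivative there, which is
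\begin{equation}\label{e:deriv}
V\longmapsto e^t\exp'_{W^0Z'}\big(V(Z-Z')\big).
\end{equation}
It is invertible when $W^0Z'$ is nonresonant. For $t=2\pi\ii$ the two points get the same image, and no later layer can separate them. A small change of $W$, however, separates them in any direction we choose. This makes the system triangular.

Accordingly, we say that a family $(Z_i)$ allows a \emph{merge} at a pair of indices $(a,b)$ if $Z_a-Z_b$ is invertible and all $WZ_i$ are nonresonant for $W=2\pi\ii(Z_a-Z_b)^{-1}$. The result of the merge is the family $(\exp(WZ_i))_{i\ne a}$, which has one member fewer. We call $(X_1,\dots,X_n)$ \emph{admissible} if some sequence of $n-2$ merges leads to two matrices with invertible difference.

\begin{theorem}\label{t:main}
Let $n\ge2$ and $d\ge1$. For almost all $(X_i,Y_i)_{i=1}^n$, the least $L$ for which (\ref{e:sys}) has a solution is $n$. More precisely:
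\begin{enumerate}
\item[(a)] If $L<n$, then for any inputs the labels for which (\ref{e:sys}) is solvable form a null set.
\item[(b)] Let $n=2$ and let $X_1,X_2,Y_1,Y_2$ be invertible. If $X_1^{-1}X_2$ has $d$ distinct non-real eigenvalues and $Y_1^{-1}Y_2X_2^{-1}X_1$ has $d$ distinct eigenvalues, then (\ref{e:sys}) is solvable with $L=2$.
\item[(c)] Let $n\ge3$. For almost all inputs there is a null set $\mathcal N\subset\C^{d\times d}$ such that (\ref{e:sys}) is solvable with $L=n$ for all invertible labels with $Y_n^{-1}Y_{n-1}\notin\mathcal N$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t:all}
Let $Y_1,\dots,Y_n$ have the same column space, as is the case when they are invertible.
\begin{enumerate}
\item[(a)] If the inputs are admissible, then (\ref{e:sys}) is solvable with $L=n+1$. Almost all inputs are admissible.
\item[(b)] If the inputs are pairwise distinct, then (\ref{e:sys}) is solvable with $L=n+3$.
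\end{enumerate}
\end{theorem}

For $n=2$, admissibility means that $X_1-X_2$ is invertible. Thus Theorem \ref{t:all}(a) contains the solvability statement of \citet{gai}. We first study merges and prove Theorem \ref{t:all}, and then remove the last spare layer.

\subsection{Merging the inputs}

\begin{lemma}\label{l:adm}
The admissible tuples form an open set that is invariant under simultaneous conjugation. Every $n$-tuple of distinct scalar matrices allows $n-1$ successive merges, and so is admissible. The same holds, with one fixed sequence of index pairs, on an open set of $n$-tuples whose complement is null.
\end{lemma}

\begin{proof}
The first statement is immediate from the definition. For distinct scalars $z_i$, choose $(a,b)$ so that $u=z_a-z_b$ has maximal modulus. Scalar matrices are nonresonant, so this merge is allowed. Suppose that $i\ne j$ get the same image. Then $z_i-z_j$ is a nonzero integer multiple of $u$, and after exchanging $i$ and $j$ if necessary, $z_i-z_j=u$. With $v=z_i-z_a=z_j-z_b$ we have
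$$
2|u|^2\ge|z_i-z_b|^2+|z_a-z_j|^2=2|u|^2+2|v|^2.
$$
Hence $v=0$ and $(i,j)=(a,b)$. The merge therefore leaves $n-1$ distinct scalars, and we can repeat it.

Now fix the sequence of pairs obtained for one scalar tuple. Each requirement along this sequence, whether invertibility or nonresonance, says that a certain function is nonzero. That function is holomorphic on the open set where the previous requirements hold, and it is nonzero at the scalar tuple. By induction and Proposition \ref{p:null}, each of these open sets is connected and has null complement.
\end{proof}

For $\theta=(W_1,\dots,W_s)$ write $g_\theta(X)=\exp(W_s\cdots\exp(W_1X))$, with $g_\theta(X)=X$ when $s=0$.

\begin{lemma}\label{l:jac}
Suppose that $(X_i)$ allows successive merges at $(a_1,b_1),\dots,(a_s,b_s)$, with weights $\theta^0$. Then $g_{\theta^0}$ has an invertible derivative at every $X_i$. Moreover, the map
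$$
\theta\longmapsto\big(g_\theta(X_{a_l})-g_\theta(X_{b_l})\big)_{l=1}^s
$$
vanishes at $\theta^0$ and has an invertible derivative there.
\end{lemma}

\begin{proof}
At $\theta^0$, the image of a discarded input coincides with the image of a remaining one. So every matrix to which $\exp$ is applied is nonresonant. The weights are invertible, hence each layer has an invertible derivative at the image of each input. This gives the first claim.

If $W_1,\dots,W_l$ have their values from $\theta^0$, the $l$-th component vanishes for all $W_{l+1},\dots,W_s$. The Jacobian at $\theta^0$ is thus block triangular. Its $l$-th diagonal block is the map (\ref{e:deriv}), followed by the derivative of the later layers at the common image of $X_{a_l}$ and $X_{b_l}$. Both are invertible.
\end{proof}

\subsection{Proof of Theorem \ref{t:all}}

(a) Perform the $n-2$ merges, with weights $\theta^0$, and let $Z_a,Z_b$ be the remaining matrices. Choose a positive rational $q\ne1$ and put
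$$
W_{n-1}^0=\ln q\cdot(Z_a-Z_b)^{-1},\qquad W_n^0=\exp(-W^0_{n-1}Z_b).
$$
We take $q$ so close to $1$ that $W_{n-1}^0Z_a$ and $W_{n-1}^0Z_b$ are nonresonant. At these weights the $n$-layer network $f$ satisfies $f(X_i)=q_iI$ with $q_i\in\{1,q\}$.

We claim that $(W_1,\dots,W_n)\mapsto(f(X_i))_{i=1}^n$ has an invertible derivative there. After an invertible linear change of coordinates, the outputs are
$$
\big(f(X_{a_l})-f(X_{b_l})\big)_{l=1}^{n-2},\qquad f(X_a)-qf(X_b),\qquad f(X_b).
$$
The first group vanishes whenever $\theta=\theta^0$. The second vanishes if in addition $W_{n-1}=W_{n-1}^0$. So the Jacobian with respect to $(\theta,W_{n-1},W_n)$ is block triangular. The first diagonal block is invertible by Lemma \ref{l:jac}, since $Z\mapsto W_n^0\exp(W^0_{n-1}Z)$ has an invertible derivative at $Z_a$ and at $Z_b$. The second is (\ref{e:deriv}) multiplied by $W_n^0$. The third is right multiplication by $\exp(W^0_{n-1}Z_b)$. This proves the claim.

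Since the column spaces agree, each $Y_i$ is $Y_1$ times an invertible matrix, say $Y_i=Y_1\exp(A_i)$. Let $m$ be a large integer with $mq\in\mathbb Z$. By the inverse function theorem there are weights with
\begin{equation}\label{e:local}
f(X_i)=q_iI+\frac{A_i}{2\pi\ii m},\qquad i=1,\dots,n.
\end{equation}
Then $Y_1\exp(2\pi\ii m f(X_i))=Y_i$. Replacing $W_n$ by $2\pi\ii mW_n$ and setting $W_{n+1}=Y_1$ solves (\ref{e:sys}). Almost all inputs are admissible by Lemma \ref{l:adm}.

\medskip
(b) By (a), it suffices to make the inputs admissible with two layers. We use Lemma \ref{l:adm} repeatedly. Choose $w,p\in\C^d$ such that the numbers $w^\top X_ip$ are distinct, and shrink $w$ so that their exponentials are distinct. Let $P$ be an invertible matrix whose columns $p_1,\dots,p_d$ are all close to $p$. Let $W$ be the matrix whose rows all equal $w^\top$, and put $N_i=WX_iP$. The $j$-th diagonal entry of $N_i$ is $w^\top X_ip_j$. Hence $(\exp(\diag N_i))_i$ is close to a fixed tuple of distinct scalar matrices, and it is admissible.

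Let $K=\diag(1,\dots,d)$. By Proposition \ref{p:pert},
$$
\exp(2\pi\ii kK+N_i)\longrightarrow\exp(\diag N_i)\qquad(k\in\mathbb N,\ k\to\infty).
$$
This is the strong coupling limit known from the quantum Zeno effect \citep{facchi}. Fix $k$ so that the tuple on the left is admissible. Conjugating by $P$ shows that $(\exp(V+PWX_i))_i$ is admissible, where $V=2\pi\ii kPKP^{-1}$. Finally, for an integer $m$ take
$$
W_1=\frac{PW}{2\pi\ii m},\qquad W_2=2\pi\ii mI+V.
$$
Then $W_2\exp(W_1X_i)=2\pi\ii mI+V+PWX_i+O(1/m)$. So $(\exp(W_2\exp(W_1X_i)))_i$ is admissible for large $m$. \qed

\subsection{Two equations with two layers}
We prove Theorem \ref{t:main}(b). Put $X=X_1^{-1}X_2$ and $C=Y_1^{-1}Y_2$. It suffices to find $M$ with
\begin{equation}\label{e:two}
\exp(MX)=\exp(M)\,C,
\end{equation}
for then $W_1=MX_1^{-1}$ and $W_2=Y_1e^{-M}$ solve (\ref{e:sys}).

Let $P_1$ and $P_2$ be eigenvector matrices of $X$ and $CX^{-1}$. After reordering the columns of $P_1$, we can factor $P_2^{-1}P_1=\sL\sD\sU$. In the basis given by $P_1\sU^{-1}=P_2\sL\sD$, the matrix $X$ is upper triangular and $CX^{-1}$ is lower triangular. Equation (\ref{e:two}) is invariant under conjugation, so we work in this basis. Then $C=(CX^{-1})X$ has nonzero leading principal minors, and $\sU(C)=\Xi_0^{-1}X$, where $\Xi_0=\diag(X)$.

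The unknowns will be a matrix $P$ near $I$ with $\diag(P)=I$ and a diagonal matrix $\Xi$ near $\Xi_0$. Together they have $d^2$ free entries. For a large integer $m$ put
$$
M=P\Lambda P^{-1},\qquad \Lambda=2\pi\ii\,\diag(k_1,\dots,k_d)\,(\Xi-I)^{-1},\qquad k_j=\pm m^{d+1-j}.
$$
The diagonal entries of $\Xi_0$ are not real, so we can choose the signs to make $\re\lambda_j>0$ for every diagonal entry $\lambda_j$ of $\Lambda$. Both $|\lambda_j|$ and $\re\lambda_j$ are then of order $m^{d+1-j}$, uniformly in $\Xi$.

Apply Lemma \ref{l:graded} to $D=e^\Lambda$ and $F=P^{-1}CP$. Here $\epsilon=O(e^{-m})$. Fix a holomorphic diagonal logarithm of $\cD$. Since $e^{\Lambda\Xi}=e^\Lambda$, we get
$$
e^\Lambda F=\exp\big(\cR^{-1}(\Lambda\Xi+\log\cD)\cR\big).
$$
Therefore (\ref{e:two}) holds as soon as
\begin{equation}\label{e:twom}
P^{-1}XP=(\Lambda^{-1}\cR^{-1}\Lambda)(\Xi+\Lambda^{-1}\log\cD)\,\cR.
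\end{equation}
We have $\cR=\sU(F)+O(e^{-m})$. The ratios $\lambda_l/\lambda_j$ tend to $0$ for $j<l$, and all of them are $O(m^d)$. Hence $\Lambda^{-1}\cR^{-1}\Lambda\to I$, and (\ref{e:twom}) converges uniformly to
\begin{equation}\label{e:twolim}
P^{-1}XP=\Xi\,\sU(P^{-1}CP).
\end{equation}

The pair $(I,\Xi_0)$ solves (\ref{e:twolim}), and we show that it is isolated. For any solution, $P^{-1}XP$ is upper triangular and $P^{-1}CX^{-1}P=\sL(F)\sD(F)\Xi^{-1}$ is lower triangular. So columns $1,\dots,j$ of $P$ span an invariant subspace of $X$, and columns $j,\dots,d$ span an invariant subspace of $CX^{-1}$. A matrix with distinct eigenvalues has finitely many invariant subspaces. For $P$ near $I$, these subspaces must therefore be the same as for $I$. This forces $P$ to be diagonal, so $P=I$ and $\Xi=\Xi_0$. By Proposition \ref{p:zero}, equation (\ref{e:twom}) has a solution for large $m$. \qed

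\subsection{Three or more equations}
We prove Theorem \ref{t:main}(c). The first $n-3$ layers nearly merge $X_1,\dots,X_{n-2}$. The next two layers fit the first $n-1$ labels for any value of $W_n$ near $Y_n$. We choose them so that, at the input $X_n$, each eigenvalue entering the last exponential is either very small or very large. The large eigenvalues are sensitive to $W_n$, and this lets us fit the last label as well.

\paragraph{Step 1: the condition on the inputs.}
For invertible $Q$ define the $(d-1)\times(d-1)$ matrix $\Gamma(Q)$ by
$$
\Gamma(Q)_{jl}=(Q^{-1})_{j,l+1}\,Q_{lj}.
$$
Call a pair $(T,S)$ \emph{general} if the following hold:
\begin{itemize}
\item $S$ is invertible, and the $2d$ eigenvalues of $T$ and $S$ have pairwise distinct imaginary parts;
\item whenever $P^{-1}TP$ and $(PQ)^{-1}S(PQ)$ are diagonal, all leading principal minors of $Q$, $Q^{-1}$ and $\Gamma(Q)$ are nonzero.
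\end{itemize}

Almost every pair is general. Indeed, the first condition fails on a semialgebraic set with empty interior. For the second, take $Q=I+\sum_j\eu_{j,j+1}$. Then $Q$ and $Q^{-1}$ are unit triangular, and $\Gamma(Q)$ is lower triangular with diagonal entries $-1$. So the matrices $Q$ with a vanishing minor form an algebraic subset $\mathcal B$ of $\mathrm{GL}(d,\C)$ of dimension less than $d^2$. It is invariant under multiplication on either side by invertible diagonal matrices. For fixed $T$ with distinct eigenvalues, there are $d!$ choices of $P$ up to such factors. For each choice, the map $(Q,\Sigma)\mapsto PQ\Sigma(PQ)^{-1}$, with $Q\in\mathcal B$ and $\Sigma$ diagonal, is unchanged by rescaling the $d$ columns of $Q$. Its image thus has dimension less than $d^2$, and it contains every $S$ that violates the second condition with this $P$. Being general is also an open condition.

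By Lemma \ref{l:adm}, almost every $(X_1,\dots,X_{n-2})$ allows $n-3$ merges, with weights $\theta^0$, and has an invertible common image $B$. For $n=3$ there are no merges and $B=X_1$. For all $i\le n$ write $Z_i=g_\theta(X_i)$, and set
\begin{equation}\label{e:TS}
\Delta=Z_1-Z_{n-1},\qquad T_\theta=\Delta^{-1}Z_{n-1},\qquad S_\theta=\Delta^{-1}Z_n.
\end{equation}
Let $T,S$ be the values at $\theta^0$. The derivative of $g_{\theta^0}$ is invertible almost everywhere, by Lemma \ref{l:jac} and Proposition \ref{p:null}. The map $(Z_{n-1},Z_n)\mapsto(T,S)$ is birational, because $\Delta=B(I+T)^{-1}$. Proposition \ref{p:null} now shows that, for almost all $(X_{n-1},X_n)$, the matrix $\Delta$ is invertible at $\theta^0$ and $(T,S)$ is general. By Fubini's theorem this holds for almost all inputs. We fix such inputs.

The pairs $(a_l,b_l)$ form a spanning tree of $\{1,\dots,n-2\}$. By Lemma \ref{l:jac}, the matrices
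\begin{equation}\label{e:xi}
\xi_i=\Delta^{-1}(Z_i-Z_1),\qquad 2\le i\le n-2,
\end{equation}
are therefore holomorphic coordinates for $\theta$ near $\theta^0$, and they vanish at $\theta^0$. We also put $\xi_1=0$.

Choose $\eta\in\{2\pi\ii,-2\pi\ii\}$ with $\re(\eta\tr(S-T))\le0$. After conjugating all data and weights by one matrix, we may assume that
$$
T=\diag(\tau_1,\dots,\tau_d),\qquad S=Q\diag(\sigma_1,\dots,\sigma_d)Q^{-1},
$$
where $\re(\eta\tau_j)$ is strictly increasing and $\re(\eta\sigma_j)$ is strictly decreasing in $j$. The numbers $\re(\eta(\sigma_j-\tau_j))$ are nonzero and decreasing, and their sum is at most $0$. So they are positive exactly for $j\le r$, where $0\le r\le d-1$.

\paragraph{Step 2: the condition on the labels.}
Define
$$
\Pi=\sU(Q^{-1})^{-1},\qquad \pi_l=\Pi\,\eu_{ll}\,\Pi^{-1},\qquad
\kappa_j(A)=-\sigma_j\big(Q^{-1}[T,A_-]Q\big)_{jj}.
$$
On the set of nonresonant matrices $A$, which is connected by Proposition \ref{p:null}, consider the holomorphic function
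$$
\delta(A)=\det\Big(\kappa_j\big(\chi(\ad_A)^{-1}\pi_l\big)\Big)_{j,l=1}^r,
$$
with $\delta=1$ if $r=0$. We claim that $\delta$ is not identically zero.

Take $A=s\,\Pi\big(\sum_j\eu_{j+1,j}\big)\Pi^{-1}$ with $s$ small. With the convention $\eu_{1,0}=0$,
$$
\chi(\ad_A)^{-1}\pi_l=\pi_l-\tfrac12[A,\pi_l]+O(s^2)
=\pi_l-\tfrac s2\,\Pi(\eu_{l+1,l}-\eu_{l,l-1})\Pi^{-1}+O(s^2).
$$
Since $\Pi$ is unit upper triangular, $(\pi_l)_-=0$ and $(\Pi\eu_{l+1,l}\Pi^{-1})_-=\eu_{l+1,l}$. The $(j,l)$ entry of the determinant is thus $\frac s2(\gamma_{jl}-\gamma_{j,l-1})+O(s^2)$, where
$$
\gamma_{jl}=\sigma_j(\tau_{l+1}-\tau_l)\,\Gamma(Q)_{jl},\qquad\gamma_{j0}=0.
$$
Here we used $r\le d-1$. Column operations give $\delta(A)=(s/2)^r\det(\gamma_{jl})_{j,l=1}^r+O(s^{r+1})$. The leading coefficient is nonzero because $(T,S)$ is general, which proves the claim.

It follows that $\mathcal N=\exp(\{\delta=0\})$ is null. Let the labels be invertible, put $C_i=Y_n^{-1}Y_i$, and assume $C_{n-1}\notin\mathcal N$. By Proposition \ref{p:exp}, on an open neighbourhood $\mathcal U$ of $I$ in $\mathrm{GL}(d,\C)$ there are holomorphic maps $A_i$, with $A_i(I)$ nonresonant, such that
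$$
\exp(A_i(E))=EC_i,\qquad 1\le i\le n-1.
$$
Abbreviate $A(E)=A_{n-1}(E)$. For $z\in\C^r$ near $0$ and $j\le r$ put
$$
E(z)=\Pi\diag(e^{z_1},\dots,e^{z_r},1,\dots,1)\Pi^{-1},\qquad \Theta_j(z)=\kappa_j\big(A(E(z))\big).
$$
By Proposition \ref{p:exp}, the derivative of $A(E(z))$ with respect to $z_l$ at $0$ is $\chi(\ad_{A(I)})^{-1}\pi_l$. So the Jacobian determinant of $\Theta=(\Theta_1,\dots,\Theta_r)$ at $0$ is $\delta(A(I))\ne0$. Fix an open neighbourhood $\Omega$ of $0$ on which $E(z)\in\mathcal U$ and $\Theta$ is injective. Then fix a positive integer $\rho$ so large that
\begin{equation}\label{e:rho}
\Theta(0)+\ii\varphi/\rho\in\Theta(\Omega)\qquad\text{for all }\varphi\in[-\pi,\pi]^r.
\end{equation}
If $r=0$, take $\rho=1$ and omit $z$ and its equations below.

\paragraph{Step 3: the weights.}
The unknowns are matrices $V=(V_1,\dots,V_{n-2})$, a matrix $E\in\mathcal U$ and a vector $z\in\C^r$. All estimates below hold as the integer $m$ tends to infinity, uniformly for the unknowns in a compact set. For each large $m$, all quantities are continuous in the unknowns. Put
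$$
t=\rho\eta m+\ln m,\qquad\text{so that } e^t=m.
$$
Let $\theta=(W_1,\dots,W_{n-3})$ have the coordinates $\xi_i=(tI+V_1)^{-1}(V_i-V_1)$, which tend to $0$. Define
$$
M=(tI+V_1)T_\theta,\qquad N=(tI+V_1)S_\theta,\qquad H=\eta mI+A(E),
$$
and take the last three weights to be
\begin{equation}\label{e:weights}
W_{n-2}=(tI+V_1)\Delta^{-1},\qquad W_{n-1}=He^{-M},\qquad W_n=Y_nE^{-1}.
\end{equation}
By (\ref{e:TS}) and (\ref{e:xi}), $W_{n-2}Z_i$ equals $M+tI+V_i$ for $i\le n-2$, equals $M$ for $i=n-1$, and equals $N$ for $i=n$. The matrices entering the last exponential are therefore
$$
mHe^{-M}e^{M+V_i}\quad(i\le n-2),\qquad H,\qquad G:=He^{-M}e^N.
$$
Since $e^H=EC_{n-1}$, the equation $f(X_{n-1})=Y_{n-1}$ always holds. The other equations hold provided that
\begin{align}
e^{M+V_i}&=e^MR_i,\quad\text{where } R_i=(mH)^{-1}\big(\eta m^2I+A_i(E)\big),\quad i\le n-2,\label{e:first}\\
e^G&=E.\label{e:last}
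\end{align}

We record the behaviour of $M$ and $N$. Since $\xi_i=(V_i-V_1)/t+O(m^{-2})$, Taylor expansion in $\xi$ gives
$$
M=tT+M_1(V)+O(1/m),\qquad N=tS+N_1(V)+O(1/m).
$$
Here $M_1$ and $N_1$ are linear maps independent of $m$. When all $V_i$ equal one matrix $U$, their values are $UT$ and $US$. By Proposition \ref{p:pert}, $M=P_m\Lambda P_m^{-1}$ and $N=Q_m\Lambda'Q_m^{-1}$, with diagonal $\Lambda,\Lambda'$ and
\begin{equation}\label{e:diag}
\begin{aligned}
P_m&=I+O(1/m),&\Lambda&=tT+\diag(M_1(V))+O(1/m),\\
Q_m&=Q+O(1/m),\quad&\Lambda'&=tQ^{-1}SQ+\diag(Q^{-1}N_1(V)Q)+O(1/m).
\end{aligned}
\end{equation}
The real parts of the diagonal entries of $\Lambda$ increase, and those of $\Lambda'$ decrease, with gaps of order $m$.

\paragraph{Step 4: the first $n-2$ equations.}
We have $P_m^{-1}R_iP_m=I-A(E)/(\eta m)+O(m^{-2})$. Apply (\ref{e:reverse}) to this matrix and $D=e^\Lambda$. The ratios $\epsilon_j$ are exponentially small, so
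$$
\cR=I-\frac{A(E)_-}{\eta m}+O(m^{-2}),\qquad\log\cD=O(1/m).
$$
By (\ref{e:graded}), $e^MR_i=e^{M+\Phi_i}$, where
\begin{equation}\label{e:Phi}
\Phi_i=P_m\big(\cR^{-1}(\Lambda+\log\cD)\cR-\Lambda\big)P_m^{-1}=-\rho\,[T,A(E)_-]+o(1).
\end{equation}
The last equality uses $\Lambda/(\eta m)\to\rho T$. Thus (\ref{e:first}) follows from $V_i=\Phi_i$.

\paragraph{Step 5: the last equation.}
We diagonalize $G$. As $P_m^{-1}Q_m\to Q$, we can factor $P_m^{-1}Q_m=\sL\sD\sU$ with convergent factors. Then $G=\eta m\,JDJ'$, where
$$
J=\frac{H}{\eta m}P_m\,(e^{-\Lambda}\sL e^{\Lambda}),\qquad
D=e^{-\Lambda}\sD e^{\Lambda'},\qquad
J'=(e^{-\Lambda'}\sU e^{\Lambda'})\,Q_m^{-1}.
$$
By the ordering of the real parts, both bracketed matrices tend to $I$, and the ratios $D_{j+1}/D_j$ tend to $0$. Hence $J\to I$ and $J'J\to Q^{-1}$. Applying Lemma \ref{l:graded} to $J^{-1}GJ=\eta m\,D(J'J)$ gives
$$
G=\Pi_m\diag(h_1,\dots,h_d)\Pi_m^{-1},\qquad \Pi_m=J\cR^{-1}\to\Pi,\qquad h_j=\eta mD_j\cD_{jj}.
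$$
From (\ref{e:diag}) we obtain
\begin{equation}\label{e:h}
h_j=\beta_j\,e^{\ell_j(V)}(1+o(1)),\qquad \ell_j(V)=\big(Q^{-1}N_1(V)Q-M_1(V)\big)_{jj},
\end{equation}
where $\beta_j=\eta m\,\sD(Q)_{jj}\,\sD(Q^{-1})_{jj}\,e^{t(\sigma_j-\tau_j)}$ does not depend on the unknowns. By the definition of $r$, we have $h_j\to0$ for $j>r$ and $|\beta_j|\to\infty$ for $j\le r$.

For $j\le r$ let $k_j=\big\lceil|\beta_je^{\rho\Theta_j(0)}|/(2\pi)\big\rceil$. Along a subsequence of $m$,
$$
2\pi\ii k_j/\beta_j\longrightarrow e^{\rho\Theta_j(0)+\ii\varphi_j}\qquad(j\le r)
$$
for some $\varphi\in[-\pi,\pi]^r$. Consider the system
\begin{equation}\label{e:full}
\left\{\begin{array}{ll}
V_i=\Phi_i,&i\le n-2,\\[1mm]
E=\Pi_m\diag(e^{z_1},\dots,e^{z_r},e^{h_{r+1}},\dots,e^{h_d})\Pi_m^{-1},&\\[1mm]
(h_j-z_j)/\beta_j=2\pi\ii k_j/\beta_j,&j\le r.
\end{array}\right.
\end{equation}
It has as many scalar equations as unknowns. The first line implies (\ref{e:first}). The third line gives $e^{h_j}=e^{z_j}$ for $j\le r$, and the second line then becomes (\ref{e:last}).

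\paragraph{Step 6: the limiting system.}
By (\ref{e:Phi}) and (\ref{e:h}), along the subsequence both sides of (\ref{e:full}) converge, uniformly on compact sets, to those of the holomorphic system
\begin{equation}\label{e:limit}
V_i=-\rho\,[T,A(E)_-],\qquad E=E(z),\qquad e^{\ell_j(V)}=e^{\rho\Theta_j(0)+\ii\varphi_j}.
\end{equation}
The first two groups of equations express $E$ and $V$ in terms of $z$. They make all $V_i$ equal to the strictly lower triangular matrix $U=-\rho[T,A(E(z))_-]$. For this value,
$$
\ell_j(V)=(Q^{-1}USQ-UT)_{jj}=\sigma_j(Q^{-1}UQ)_{jj}=\rho\,\Theta_j(z).
$$
So the last group says that $\Theta(z)\in\Theta(0)+\ii\varphi/\rho+(2\pi\ii/\rho)\mathbb Z^r$. By (\ref{e:rho}) it has a solution in $\Omega$, and this solution is isolated because $\Theta$ is injective. Thus (\ref{e:limit}) has an isolated solution. By Proposition \ref{p:zero}, the system (\ref{e:full}) has a solution for all large $m$ in the subsequence. The corresponding $\theta$ and the weights (\ref{e:weights}) solve (\ref{e:sys}) with $L=n$. \qed

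\subsection{Completion of the proof of Theorem \ref{t:main}}
For fixed inputs, the attainable labels form the image of a holomorphic map $\C^{Ld^2}\to\C^{nd^2}$. When $L<n$, this image is null by Sard's theorem, as in \citet{madden}. This proves (a).

For each $L$, the set of solvable data $(X_i,Y_i)_i$ is a continuous image of a Euclidean space. It is thus a countable union of compact sets, and so measurable. By Fubini's theorem, (a) shows that it is null for $L<n$, while (b) and (c) show that its complement is null for $L=n$. \qed

\medskip
Note that almost all data are also solvable at every depth $L>n$, since we may append $L-n$ further pairs. Note also that the weights in (\ref{e:local}) are convergent power series in $1/m$ with explicit constant terms. Their coefficients are found recursively by solving block triangular linear systems, so Theorem \ref{t:all} requires no training.

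\section{Examples}
The following examples show how the theorems apply and why their hypotheses are needed.

\paragraph{Random data.} Let all entries of the $X_i$ and $Y_i$ be independent complex Gaussian variables. With probability one, the three-layer network of \citet{gai} fits three such pairs and does not fit four. Two pairs are fitted by $W_2\exp(W_1X)$.

\paragraph{Exceptional inputs.} Let $d\ge2$ and $X_i=i\,\eu_{11}$ for $i=1,\dots,n$. Only the first column of $W_1$ affects the outputs. With $L\le n$ layers there are at most $(n-1)d^2+d<nd^2$ effective parameters, so the attainable labels form a null set. Hence Theorem \ref{t:main} cannot hold for all distinct inputs. The worst-case depth over distinct inputs and invertible labels lies between $n+1$ and $n+3$.

\paragraph{Exceptional labels.} For $L\ge2$, every output is $W_L$ times an invertible matrix, so all outputs have the same column space. Equal inputs also have equal outputs. After repeated pairs are removed, the hypotheses of Theorem \ref{t:all}(b) are therefore necessary for solvability at any depth $L\ge2$. Consequently, any $n$ pairs that can be fitted at some depth can be fitted with at most $n+3$ layers.

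\section{Conclusion}
We determined the memory capacity of the matrix exponential network. For almost all data, $n$ pairs need exactly $n$ layers, whatever the size of the matrices, so every parameter can be used to solve one scalar equation. We also described all data sets that can be fitted and showed that they need at most three more layers. Several questions remain open. We do not know whether the worst-case depth for $d\ge2$ is $n+1$, $n+2$ or $n+3$. Our weights can be very large, and we make no claim about their conditioning or about gradient descent finding them. Finally, the proofs rely on the complex periods of the exponential, so they do not apply to networks with real weights.

\begin{thebibliography}{99}
\bibitem[Aslanyan et~al.(2023)]{akm} V.~Aslanyan, J.~Kirby and V.~Mantova. A geometric approach to some systems of exponential equations. \emph{Int. Math. Res. Not.}, 2023(5):4046--4081, 2023.
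\bibitem[Brownawell and Masser(2017)]{bm} W.~D. Brownawell and D.~W. Masser. Zero estimates with moving targets. \emph{J. London Math. Soc.}, 95(2), 2017.
\bibitem[Cuchiero et~al.(2020)]{cuchiero} C.~Cuchiero, M.~Larsson and J.~Teichmann. Deep neural networks, generic universal interpolation, and controlled ODEs. \emph{SIAM J. Math. Data Sci.}, 2(3), 2020.
\bibitem[Eldan and Shamir(2016)]{eldan} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.
\bibitem[Facchi and Pascazio(2002)]{facchi} P.~Facchi and S.~Pascazio. Quantum Zeno subspaces. \emph{Phys. Rev. Lett.}, 89:080401, 2002.
\bibitem[Fischbacher et~al.(2020)]{fischbacher} T.~Fischbacher, I.~M. Comsa, K.~Potempa, M.~Firsching, L.~Versari and J.~Alakuijala. Intelligent matrix exponentiation. arXiv:2008.03936, 2020.
\bibitem[Gai and Zhang(2024)]{gai} K.~Gai and S.~Zhang. Analytical solution of a three-layer network with a matrix exponential activation function. arXiv:2407.02540, 2024.
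\bibitem[Gunning and Rossi(1965)]{gr} R.~C. Gunning and H.~Rossi. \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall, 1965.
\bibitem[Higham(2008)]{higham} N.~J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.
\bibitem[Kato(1966)]{kato} T.~Kato. \emph{Perturbation Theory for Linear Operators}. Springer, 1966.
\bibitem[Madden(2024)]{madden} L.~Madden. Interpolation with deep neural networks with non-polynomial activations: necessary and sufficient numbers of neurons. arXiv:2405.13738, 2024.
\bibitem[Madden and Thrampoulidis(2024)]{mt} L.~Madden and C.~Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. \emph{SIAM J. Math. Data Sci.}, 6(3), 2024.
\bibitem[Marcotte and Bruna(2026)]{marcotte} S.~Marcotte and J.~Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.
\bibitem[Milnor(1968)]{milnor} J.~Milnor. \emph{Singular Points of Complex Hypersurfaces}. Princeton University Press, 1968.
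\bibitem[Stewart(2001)]{stewart} G.~W. Stewart. On the eigensystems of graded matrices. \emph{Numer. Math.}, 90:349--370, 2001.
\bibitem[Stewart and Zhang(1991)]{sz} G.~W. Stewart and G.~Zhang. Eigenvalues of graded matrices and the condition numbers of a multiple eigenvalue. \emph{Numer. Math.}, 58:703--712, 1991.
\bibitem[Telgarsky(2016)]{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.
\bibitem[Vershynin(2020)]{vershynin} R.~Vershynin. Memory capacity of neural networks with threshold and rectified linear unit activations. \emph{SIAM J. Math. Data Sci.}, 2(4):1004--1033, 2020.
\bibitem[Yun et~al.(2019)]{yun} C.~Yun, S.~Sra and A.~Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. In \emph{NeurIPS}, 2019.
\end{thebibliography}

\end{document}
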